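\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbf{E}}
\newcommand{\prob}{\mathbf{Prob}}
\newcommand{\reals}{\mathbf{R}}
\newcommand{\regret}{\mathbf{regret}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of the Regret Bound for REINFORCE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
REINFORCE with soft-max policies and a log-barrier penalty learns a finite discounted Markov decision process from one trajectory per update. Zhang, Kim, O'Donoghue and Boyd proved that its regret after $N$ episodes is $\tilde O(N^{5/6})$ with high probability, for all $N$ at once, and that its average regret vanishes almost surely. In this paper, we give a short, self-contained proof of their theorem that never differentiates the value function. We view the return and the barrier together as one weighted log-likelihood. The inequality $e^x\geq 1+x$ then takes the place of the gradient and Hessian calculations, and global optimality comes down to the sign of one factor. The only results we quote are Hoeffding's lemma and the Azuma--Hoeffding inequality. The algorithm and the hypotheses are unchanged, and the bound improves by a logarithmic factor.
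\end{abstract}

\section{Introduction}
In this paper, we revisit the regret of REINFORCE \cite{williams} in finite Markov decision processes (MDPs). Zhang, Kim, O'Donoghue and Boyd \cite[Theorem 6]{zkob} analyzed this algorithm with soft-max policies, a decaying log-barrier penalty and one truncated trajectory per update. In the notation of \S\ref{sec:setting}, they showed that with probability at least $1-\delta$, simultaneously for all $N$,
\begin{equation}\label{eq:original}
\regret(N)=O\bigg(\Big(\frac{S^2A^2}{(1-\gamma)^7}+\Big\|\frac{d_\rho^{\pi^\star}}{\rho}\Big\|_\infty\Big)N^{5/6}\Big(\log\frac N\delta\Big)^{5/2}\bigg).
\end{equation}
They deduced that the average regret tends to zero almost surely, at the corresponding rate.

Their proof treats REINFORCE as stochastic gradient ascent on a smooth function. So does the later analysis of Yuan, Gower and Lazaric \cite{yuan}, which is the simplest we know of, although its regret guarantee is in expectation and for a preset accuracy (Appendix \ref{app:related} discusses the literature). This route needs four preparations. One computes the gradient of the value function, bounds the Hessians of the value function and the barrier, compares two moments of the estimator with the gradient, and proves that nearly stationary points are nearly optimal. Zhang et al.\ carry out the third and import the others \cite{sutton,akLM}.

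Our purpose is to show that most of this preparation can be avoided. The mean of an untruncated REINFORCE update is a combination of score vectors with nonnegative weights, and the barrier just adds a constant pseudo-count to each weight. The same weights give a log-likelihood lower bound on the change in the objective, so a large mean update forces progress. The pseudo-count keeps the mean update large as long as some action has a large advantage. Since the objective is bounded above, the policy must be nearly optimal most of the time.

\subsection{Contribution}
We prove \eqref{eq:original} and the almost sure statement with the exponent $3/2$ in place of $5/2$. Our explicit bound is also smaller than the explicit bound of \cite{zkob} for every $N$ (Appendix \ref{app:formal}). The proof needs no policy gradient theorem, no Hessian bound, no variance calculation and no count of bad episodes. It rests on three estimates of a few lines each: a pathwise bound on the effect of truncation (Lemma \ref{lem:estimator}), a lower bound on progress (Proposition \ref{prop:ascent}) and an upper bound on the optimality gap (Proposition \ref{prop:gap}). Appendices \ref{app:estimator} and \ref{app:convergence} contain the whole argument.

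Several ingredients are borrowed. The log-likelihood bound on the return comes from the expectation-maximization view of policy search, and appears in the form we need in \cite{ghosh}. Proposition \ref{prop:gap} is a variant of \cite[Theorem 5.2]{akLM} with a shorter proof. From \cite{zkob} we keep the outer frame, which is to sum a one-step inequality, apply Azuma--Hoeffding and add up the phases. What we add is the observation that one vector of weights supplies everything this frame requires.

\section{Problem setting and preliminaries}\label{sec:setting}
We work in the setting of \cite{zkob}. Throughout, $\|\cdot\|$ is the Euclidean norm and $\log$ is the natural logarithm.

\subsection{Problem setting}
The MDP has $S$ states, $A$ actions, rewards $r(s,a)\in[0,1]$, discount factor $\gamma\in[0,1)$ and an initial distribution $\rho$ with positive entries. A stationary policy $\pi$ generates a trajectory $(s_t,a_t)_{t\geq0}$ with $s_0\sim\rho$. We denote expectation over this trajectory by $\E_\pi$, and set
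\[
r_t=r(s_t,a_t),\qquad Y_t=\sum_{i\geq0}\gamma^ir_{t+i},\qquad h=\frac1{1-\gamma}.
\]
Thus $0\leq Y_t\leq h$. The value of $\pi$ is $F(\pi)=\E_\pi Y_0$, and $\pi^\star$ is a policy attaining the maximum value $F^\star$. As usual, $Q^\pi(s,a)$ is the mean of $Y_0$ when the trajectory starts from $(s,a)$, and $V^\pi(s)=\sum_a\pi(a|s)Q^\pi(s,a)$. The visitation distribution and the mismatch coefficient are
\[
d_\rho^\pi(s)=\frac1h\sum_{t\geq0}\gamma^t\,\prob_\pi(s_t=s),\qquad
\kappa=\Big\|\frac{d_\rho^{\pi^\star}}{\rho}\Big\|_\infty\geq1 .
\]
The term $t=0$ shows that $h\,d_\rho^\pi(s)\geq\rho(s)$.

\subsection{Phased learning and performance criteria}
\paragraph{Phased learning.}
The algorithm maintains a policy $\pi_\theta$ with $\theta\in\reals^{SA}$ and works with the objective $L_\lambda(\theta)=F(\pi_\theta)+\lambda R(\theta)$, where $R$ is a regularizer. Phase $l=0,1,\dots$ has $T_l$ episodes and uses $\lambda=\lambda^l$. It opens with a post-processing step, of which we only need to know that its output $\theta^{l,0}$ satisfies $\pi_{\theta^{l,0}}(a|s)\geq\epsilon_{\rm pp}$ for all $s,a$. In episode $k=0,\dots,T_l-1$, the agent follows $\pi_{\theta^{l,k}}$ up to a possibly random time $H^{l,k}$, forms an estimate $\hat g^{l,k}$, and sets
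\[
\theta^{l,k+1}=\theta^{l,k}+\alpha^{l,k}\hat g^{l,k}.
\]
We regard each observed trajectory as the beginning of an infinite one, which, given the past, is generated by $\pi_{\theta^{l,k}}$. The past consists of the earlier infinite trajectories and all choices made before the episode. We write $\E_{l,k}$ for expectation conditional on it.

\paragraph{Performance criteria.}
Episode $(l,k)$ incurs the loss $F^\star-\hat F^{l,k}\in[0,h]$, where
\[
\hat F^{l,k}=\E\Big[\sum\nolimits_{t=0}^{H^{l,k}}\gamma^tr_t\,\Big|\,\theta^{l,k}\Big].
\]
The total loss of episodes $0,\dots,K$ of phase $l$ is $\regret_l(K)$. Numbering all episodes consecutively from zero, the total loss of episodes $0,\dots,N$ is $\regret(N)$.

\section{Assumptions and REINFORCE gradients}
\subsection{Assumptions}
The following two assumptions are in force throughout.

\begin{assumption}[Setting]\label{as:setting}
The policy and the regularizer are
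\[
\pi_\theta(a|s)=\frac{\exp\theta_{s,a}}{\sum_{a'}\exp\theta_{s,a'}},\qquad
R(\theta)=\frac1{SA}\sum_{s,a}\log\pi_\theta(a|s).
\]
\end{assumption}

\begin{assumption}[Hyper-parameters]\label{as:parameters}
We have $T_l=2^l$, $\epsilon^l=T_l^{-1/6}$, $\lambda^l=\epsilon^l/(2h)$ and $\epsilon_{\rm pp}=1/(2A)$. For some $c>0$, the step-sizes satisfy
\[
\alpha^{l,k}=C_{l,\alpha}\,\eta_k,\qquad
\eta_k=\frac1{\sqrt{k+3}\,\log_2(k+3)},\qquad
c\leq C_{l,\alpha}\leq\frac1{16h^3}.
\]
For some $\beta\in(0,1)$, the horizons satisfy
\begin{equation}\label{eq:horizon}
H^{l,k}\geq\frac{2\log_{1/\gamma}\big(8h^3(k+1)\big)}{3\min\{\beta,1-\beta\}},
\end{equation}
a condition that is void when $\gamma=0$.
\end{assumption}

These are the choices of \cite[Theorem 6]{zkob}, except that $C_{l,\alpha}$ is confined there to the interval from $(16h^3+2/(hS))^{-1}$ to $(16h^3+4\lambda^l/S)^{-1}$. That case is covered by taking $c=1/(18h^3)$.

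\subsection{REINFORCE gradient estimations}
With $\mathbf 1_{s,a}$ denoting a coordinate vector, the score of the soft-max policy is
\begin{equation}\label{eq:score}
\psi(s,a)=\nabla_\theta\log\pi_\theta(a|s)=\mathbf 1_{s,a}-\sum_{a'}\pi_\theta(a'|s)\mathbf 1_{s,a'}.
\end{equation}
Let $b$ be a baseline, fixed before the episode, with $|b(s)|\leq B$, and put $\nu=1+B/h$. Omitting the indices $l,k$, the REINFORCE estimate and its untruncated version are
\begin{align}
\hat g&=\sum_{t=0}^{\lfloor\beta H\rfloor}\gamma^t\Big(\sum_{i=0}^{H-t}\gamma^ir_{t+i}-b(s_t)\Big)\psi(s_t,a_t)+\frac\lambda{SA}\sum_{s,a}\psi(s,a),\label{eq:estimator}\\
G&=\sum_{t\geq0}\gamma^t\big(Y_t-b(s_t)\big)\psi(s_t,a_t)+\frac\lambda{SA}\sum_{s,a}\psi(s,a).\nonumber
\end{align}

We now define the weights that drive the proof. Given $\theta$ and $\lambda\in(0,1/2]$, write $\pi=\pi_\theta$ and let
\begin{equation}\label{eq:weights}
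w(s,a)=h\,d_\rho^\pi(s)\,\pi(a|s)\,Q^\pi(s,a)+\frac\lambda{SA}\geq0,\qquad
g=\sum_{s,a}w(s,a)\psi(s,a).
\end{equation}
The conditional mean of $Y_t$ given $(s_t,a_t)$ is $Q^\pi(s_t,a_t)$. Hence, for every function $f$,
\begin{equation}\label{eq:identity}
\sum_{s,a}w(s,a)f(s,a)=\E_\pi\sum_{t\geq0}\gamma^tY_tf(s_t,a_t)+\frac\lambda{SA}\sum_{s,a}f(s,a).
\end{equation}
Taking $f=1$ gives
\begin{equation}\label{eq:mass}
\sum_{s,a}w(s,a)\leq h^2+\lambda\leq\tfrac32h^2 .
\end{equation}
Taking $f=\psi$ leads to the next lemma, which is proved in Appendix \ref{app:estimator}.

\begin{lemma}\label{lem:estimator}
In episode $(l,k)$ we have $\E_{l,k}G=g$, $\|g\|\leq3h^2$ and $\|G\|,\|\hat g\|\leq3\nu h^2$. Moreover,
\[
\|\hat g-G\|\leq\nu(k+1)^{-2/3},\qquad F(\pi_\theta)-\hat F\leq\tfrac1{16}(k+1)^{-4/3}.
\]
\end{lemma}

\section{Main convergence results}
\subsection{Preliminary tools}
The two propositions below are deterministic. They hold for every $\theta$ and every $\lambda\in(0,1/2]$, with $w$ and $g$ as in \eqref{eq:weights}. All proofs for this section are in Appendix \ref{app:convergence}.

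\paragraph{Progress from a likelihood bound.}
A third choice of $f$ in \eqref{eq:identity}, the log-likelihood ratio of two policies, shows that a small step along $g$ raises the objective.

\begin{proposition}\label{prop:ascent}
For every $u\in\reals^{SA}$,
\[
L_\lambda(\theta+u)-L_\lambda(\theta)\ \geq\ \sum_{s,a}w(s,a)\log\frac{\pi_{\theta+u}(a|s)}{\pi_\theta(a|s)}\ \geq\ g^Tu-h^2\|u\|^2.
\]
\end{proposition}

\paragraph{Optimality from the pseudo-count.}
If an action has a large advantage, then its coordinate in $g$ is at least $\lambda/(SA)$, however rarely the action is played. This gives a bound that can be summed directly over episodes.

\begin{proposition}\label{prop:gap}
We have $F^\star-F(\pi_\theta)\leq h\lambda\kappa+h\,(SA/\lambda)^2\,\|g\|^2$.
\end{proposition}

\subsection{Regret analysis}
\paragraph{Single phase analysis.}
Within a phase, Proposition \ref{prop:ascent} bounds the sum of the quantities $\|g\|^2$, and Proposition \ref{prop:gap} converts that sum into regret.

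\begin{theorem}\label{thm:phase}
Let $l\geq0$ and $\delta\in(0,1/4]$. With probability at least $1-\delta$, for all $K<T_l$,
\[
\regret_l(K)\leq\Big(\kappa+\frac{32\nu^2S^2A^2h^4}{c}\log_2(T_l+2)\sqrt{\log(1/\delta)}\Big)T_l^{5/6}.
\]
\end{theorem}

\paragraph{Overall regret bound.}
These bounds grow geometrically in $l$, so their sum is comparable to the last one.

\begin{theorem}[Regret for REINFORCE]\label{thm:main}
Let Assumptions \ref{as:setting} and \ref{as:parameters} hold, and let the updates use \eqref{eq:estimator}. For every $\delta\in(0,1)$, with probability at least $1-\delta$, for all $N\geq0$,
\begin{equation}\label{eq:main}
\regret(N)\leq\bigg(\frac{5\kappa}2+\frac{80\nu^2S^2A^2h^4}{c}\log_2(N+3)\sqrt{\log\frac{4(N+1)}\delta}\bigg)(N+1)^{5/6}.
\end{equation}
Almost surely, \eqref{eq:main} holds with $\delta=1/N$ for all sufficiently large $N$. In particular, $\regret(N)/(N+1)\to0$ almost surely.
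\end{theorem}

For $c=1/(18h^3)$ and $N\geq2$, the bound \eqref{eq:main} gives
\[
\regret(N)=O\bigg(\Big(\frac{\nu^2S^2A^2}{(1-\gamma)^7}+\kappa\Big)N^{5/6}\Big(\log\frac N\delta\Big)^{3/2}\bigg),
\]
and the almost sure rate of the average regret is $O\big((\nu^2S^2A^2h^7+\kappa)N^{-1/6}(\log N)^{3/2}\big)$. The implied constants are absolute. In \eqref{eq:original} the baseline bound $B$ is treated as a constant, and $\nu\leq1+B$. Both assertions of \cite[Theorem 6]{zkob} therefore follow.

\section{Extension to mini-batch updates}
Suppose that each update averages \eqref{eq:estimator} over $M$ trajectories from the current policy. Each trajectory counts as an episode with loss $F^\star-\hat F^{l,k}$, and $\regret(N;M)$ is the total loss up to episode $N$. The next statement implies \cite[Corollary 7]{zkob}.

\begin{corollary}[Regret for mini-batch REINFORCE]\label{cor:batch}
Theorem \ref{thm:main} holds for $\regret(N;M)$, with the last factor $(N+1)^{5/6}$ in \eqref{eq:main} replaced by $M^{1/6}(N+M)^{5/6}$.
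\end{corollary}

\section{Conclusion and open problems}
We have derived the regret bound for REINFORCE from the weights \eqref{eq:weights}. They describe the mean update, they bound the change in the objective from below, and their pseudo-count rules out stalling at a poor policy.

The proof also locates the obstacles to two extensions proposed in \cite{zkob}. Positivity of $\rho$ enters only through Proposition \ref{prop:gap}, so this is the step that an exploration mechanism would have to replace. An entropy regularizer does not add a constant to the weights, and we do not know an equally short argument for it.

\appendix
\section*{Appendix}
The proofs quote two standard facts.
\begin{itemize}
\item \emph{Hoeffding's lemma} \cite{hoeffding}. If $|X|\leq x$ for a constant $x$, then $\log\E e^X\leq\E X+x^2/2$.
\item \emph{The Azuma--Hoeffding inequality} \cite{hoeffding,azuma}. Let $Z_0,\dots,Z_{T-1}$ be martingale differences with $|Z_k|\leq z_k$ for constants $z_k$. Then $\sum_kZ_k\leq\big(2\log(1/\delta)\sum_kz_k^2\big)^{1/2}$ with probability at least $1-\delta$.
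\end{itemize}

\section{Proofs for REINFORCE gradient estimations}\label{app:estimator}
\begin{proof}[Proof of Lemma \ref{lem:estimator}]
Since $\sum_a\pi_\theta(a|s)\psi(s,a)=0$, the baseline terms of $G$ have mean zero. So \eqref{eq:identity} with $f=\psi$ gives $\E_{l,k}G=g$.

Each of $g$, $G$ and $\hat g$ is a combination of scores, and scores have norm at most $2$. The absolute values of the coefficients sum to at most $\frac32h^2$ for $g$, by \eqref{eq:mass}, and to at most $h(h+B)+\lambda\leq\frac32\nu h^2$ for $G$ and $\hat g$. This gives the three norm bounds.

If $\gamma=0$, truncation has no effect. Otherwise put $m=\min\{\beta,1-\beta\}H$, so that \eqref{eq:horizon} reads $4h^2\gamma^m\leq(k+1)^{-2/3}$. We obtain $\hat g$ from $G$ by deleting some terms $\gamma^{t+i}r_{t+i}\psi(s_t,a_t)$, all with $t>m$ or $i>m$, and some terms $-\gamma^tb(s_t)\psi(s_t,a_t)$, all with $t>m$. Since $\sum_{t>m}\gamma^t\leq h\gamma^m$,
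\[
\|\hat g-G\|\leq2(2h^2+Bh)\gamma^m\leq\nu(k+1)^{-2/3}.
\]
Finally, $H\geq2m$, so on every trajectory $\sum_{t>H}\gamma^tr_t\leq h\gamma^{2m}\leq\frac1{16}(k+1)^{-4/3}$.
\end{proof}

\section{Proofs for convergence analysis}\label{app:convergence}
\subsection{Proof of Proposition \ref{prop:ascent}}
\begin{proof}
Write $\pi=\pi_\theta$, $\pi'=\pi_{\theta+u}$ and $f(s,a)=\log(\pi'(a|s)/\pi(a|s))$. The likelihood ratio of $(s_0,a_0,\dots,s_t,a_t)$ under $\pi'$ and $\pi$ is $\exp\sum_{j\leq t}f(s_j,a_j)$. Because $r_t\geq0$ and $e^x-1\geq x$,
\begin{align*}
F(\pi')-F(\pi)&=\sum_{t\geq0}\gamma^t\,\E_\pi\Big[r_t\Big(e^{\sum_{j\leq t}f(s_j,a_j)}-1\Big)\Big]\\
&\geq\sum_{t\geq0}\gamma^t\,\E_\pi\Big[r_t\sum_{j\leq t}f(s_j,a_j)\Big]
=\E_\pi\sum_{j\geq0}\gamma^jY_jf(s_j,a_j).
\end{align*}
The sums may be exchanged because $f$ is bounded. Adding $\lambda R(\theta+u)-\lambda R(\theta)=\frac\lambda{SA}\sum_{s,a}f(s,a)$ and using \eqref{eq:identity} gives the first inequality. By Hoeffding's lemma and \eqref{eq:score},
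\[
f(s,a)=u_{s,a}-\log\sum_{a'}\pi(a'|s)e^{u_{s,a'}}\geq\psi(s,a)^Tu-\tfrac12\|u\|^2.
\]
Multiplying by $w(s,a)\geq0$, summing and using \eqref{eq:mass} gives the second.
\end{proof}

\subsection{Proof of Proposition \ref{prop:gap}}
\begin{proof}
The gap never exceeds $h$, so we may assume that $\|g\|\leq\lambda/(SA)$. Write $\pi=\pi_\theta$ and $\Delta(s,a)=Q^\pi(s,a)-V^\pi(s)$. By \eqref{eq:score} and \eqref{eq:weights},
\[
g_{s,a}=w(s,a)-\pi(a|s)\sum_{a'}w(s,a')
=\frac\lambda{SA}+\pi(a|s)\Big[h\,d_\rho^\pi(s)\Delta(s,a)-\frac\lambda S\Big].
\]
The bracket therefore cannot be positive. As $h\,d_\rho^\pi(s)\geq\rho(s)$, we get $\Delta(s,a)\leq\lambda/(S\rho(s))$ for all $s,a$.

Along a trajectory of $\pi^\star$, the conditional mean of $r_t+\gamma V^\pi(s_{t+1})-V^\pi(s_t)$ given $(s_t,a_t)$ is $\Delta(s_t,a_t)$. The discounted sum telescopes, as in \cite{kakade}, and so
\[
F^\star-F(\pi)=\E_{\pi^\star}\sum_{t\geq0}\gamma^t\Delta(s_t,a_t)
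\leq\sum_sh\,d_\rho^{\pi^\star}(s)\,\frac\lambda{S\rho(s)}\leq h\lambda\kappa.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:phase}}
\begin{proof}
Drop the index $l$ and write $k$ as a subscript. Losses are nonnegative, so it suffices to take $K=T-1$. If $\epsilon\geq1/A$, the regret is at most $hT\leq hAT^{5/6}$, which is within the claimed bound. So assume $\epsilon<1/A$. Then $L_\lambda(\theta_0)\geq-\lambda\log(2A)\geq-\frac12$, while $L_\lambda\leq h$ everywhere.

Apply Proposition \ref{prop:ascent} with $u=\alpha_k\hat g_k$. By Lemma \ref{lem:estimator} and $\alpha_k\leq\eta_k/(16h^3)$,
\begin{equation}\label{eq:step}
\alpha_k\|g_k\|^2\leq L_\lambda(\theta_{k+1})-L_\lambda(\theta_k)+Z_k+e_k,
\end{equation}
where
\begin{align*}
Z_k&=\alpha_kg_k^T(g_k-G_k), & |Z_k|&\leq\tfrac98\nu h\eta_k,\\
e_k&=\alpha_kg_k^T(G_k-\hat g_k)+h^2\alpha_k^2\|\hat g_k\|^2, &
e_k&\leq\tfrac3{16}\nu\eta_k(k+1)^{-2/3}+\tfrac9{256}\nu^2\eta_k^2 .
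\end{align*}
Comparison with integrals gives
\[
\sum_{k\geq0}\eta_k^2\leq\int_2^\infty\frac{dx}{x(\log_2x)^2}=\log2<\Big(\frac89\Big)^2,\qquad
\sum_{k\geq0}(k+1)^{-4/3}\leq4 .
\]
Hence $\sum_ke_k\leq\nu^2/2$ by Cauchy--Schwarz. The $Z_k$ are martingale differences because $\E_{l,k}G_k=g_k$. Summing \eqref{eq:step} and applying Azuma--Hoeffding, we find that with probability at least $1-\delta$,
\begin{equation}\label{eq:budget}
\sum_{k<T}\alpha_k\|g_k\|^2\leq h+\frac12+\nu h\sqrt{2\log(1/\delta)}+\frac{\nu^2}2\leq4\nu^2h\sqrt{\log(1/\delta)}.
\end{equation}

Now sum Proposition \ref{prop:gap} over the phase, with $\lambda=\epsilon/(2h)$, and add the truncation losses from Lemma \ref{lem:estimator}:
\[
\regret_l(T-1)\leq\frac14+\frac{\kappa\epsilon T}2+\frac{4S^2A^2h^3}{\epsilon^2}\sum_{k<T}\|g_k\|^2 .
\]
The first two terms total at most $\kappa T^{5/6}$. For the third, use \eqref{eq:budget} together with $1/\alpha_k\leq2\sqrt T\log_2(T+2)/c$ and $\sqrt T/\epsilon^2=T^{5/6}$. This gives the stated bound.
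\end{proof}

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:batch}}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Theorem \ref{thm:phase} to phase $l$ with failure probability $\delta/(4T_l)$. With probability at least $1-\delta$, all of these bounds hold. Phase $l$ starts at episode $T_l-1$, so only phases with $T_l\leq N+1$ contribute to $\regret(N)$. For these,
\[
\sum_lT_l^{5/6}\leq\frac{(N+1)^{5/6}}{1-2^{-5/6}}\leq\frac52(N+1)^{5/6},
\]
and \eqref{eq:main} follows.

For $j\geq2$, let $E_j$ be the event that \eqref{eq:main} holds for all $N$ with $\delta=1/j$. Since $\prob(E_j)\geq1-1/j$, almost surely some $E_j$ occurs. On $E_j$, the weaker bound with $\delta=1/N$ holds for all $N\geq j$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:batch}]
By linearity and the triangle inequality, Lemma \ref{lem:estimator} remains true when $\hat g$ and $G$ are averaged over a batch. Nothing else about the estimator was used, so Theorem \ref{thm:main} bounds the regret counted once per update. Now use $\regret(N;M)\leq M\,\regret(\lfloor N/M\rfloor)$ and $M(N/M+1)^{5/6}=M^{1/6}(N+M)^{5/6}$.
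\end{proof}

\section{Comparison with the formal regret bounds}\label{app:formal}
The appendix of \cite{zkob} has two further versions of \eqref{eq:original}. We explain how they relate to our argument; nothing above depends on this section.

\paragraph{Explicit constants.}
Corollary 11 of \cite{zkob} allows a general lower bound $c$ on $C_{l,\alpha}$, as does Assumption \ref{as:parameters}. After nonnegative terms are dropped, its right-hand side becomes, in our notation,
\[
\bigg(\kappa+\frac{64\nu^2S^2A^2h^4}{c}\sqrt{\log\frac{4(N+1)}\delta}\bigg)(N+1)^{5/6}\big(\log_2(2N+3)\big)^2 .
\]
Since $(\log_23)^2>5/2$ and $64\log_23>80$, this exceeds the right-hand side of \eqref{eq:main} for every $N\geq0$.

\paragraph{General estimators.}
Theorem 10 of \cite{zkob} gives the rate $N^{5/6}(\log(N/\delta))^{5/2}$ for estimators that satisfy a second moment condition together with
\[
\|\hat g\|\leq C_1,\quad
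\nabla L_\lambda^T\,\E_{l,k}\hat g\geq C_2\|\nabla L_\lambda\|^2-\delta_{l,k},\quad
\sum\nolimits_k\delta_{l,k}^2\leq C,\quad
H^{l,k}\geq\log_{1/\gamma}(k+1).
\]
The function $L_\lambda$ is differentiable, since $F$ is rational in $\pi$, so Proposition \ref{prop:ascent} forces $\nabla L_\lambda=g$. Thus \eqref{eq:step} holds with a factor $C_2$ on the left and with
\[
Z_k=\alpha_kg_k^T(\E_{l,k}\hat g_k-\hat g_k),\qquad e_k=\alpha_k\delta_{l,k}+h^2C_1^2\alpha_k^2 .
\]
Again $|Z_k|=O(\eta_k)$ and $\sum_ke_k=O(1)$, and truncation costs at most $h/(k+1)$ in episode $k$. The remaining steps give $O(N^{5/6}(\log(N/\delta))^{3/2})$, with problem-dependent constants and without the second moment condition. Taking $T_l=2^lT_0$, or other fixed values for $\epsilon_{\rm pp}$ and the upper bound on $C_{l,\alpha}$, changes only the constants.

\section{Related work}\label{app:related}
Agarwal, Kakade, Lee and Mahajan \cite{akLM} proved polynomial convergence of log-barrier policy gradient with exact gradients. Their Theorem 5.2 uses the same coordinate formula as Proposition \ref{prop:gap}, along with the performance difference identity of \cite{kakade}. It first bounds an action probability from below and then divides by it, whereas we only read off a sign. Zhang et al.\ \cite{zkob} extended the analysis to a single trajectory per update. Yuan et al.\ \cite{yuan} placed the problem in a general framework built on smoothness, truncation and second moment assumptions. They obtained expected average regret $\epsilon$ from $\tilde O(\epsilon^{-6})$ samples, with a constant step-size and no phases. Ding, Zhang and Lavaei \cite{ding} studied a variant with momentum. Summing a one-step inequality, as we do in \eqref{eq:budget}, is standard in nonconvex stochastic optimization \cite{ghadimi}.

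Likelihood lower bounds for nonnegative rewards go back to Dayan and Hinton \cite{dayan} and were developed in \cite{kober,leroux}. Without the barrier term, the first inequality of Proposition \ref{prop:ascent} is the bound of Ghosh, Machado and Le Roux \cite[\S3.4]{ghosh}. Vaswani et al.\ \cite{vaswani} give a related bound and interpret it as convexity of the return plus a log-sum-exp term. Those papers use such bounds to design surrogate objectives and to guarantee monotone improvement. We are not aware of an earlier use of them to prove a regret bound for REINFORCE.

More recent analyses concern other algorithms or settings. Robertson et al.\ \cite{robertson} prove convergence of unregularized REINFORCE in finite-horizon MDPs for every constant step-size. Labbi et al.\ \cite{labbi} obtain last-iterate guarantees by changing the parametrization and the regularizer. Lattimore \cite{lattimore} gives a short Lyapunov argument for the expected regret of soft-max policy gradient in bandits, with a step-size that depends on the gaps. These results do not contain \eqref{eq:original}.

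\end{document}
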